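\documentclass[letterpaper,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\begin{document}

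\title{Minimum Pseudodistance Approaching the Gilbert--Varshamov Bound over a Range of Rates for Codes on Graphs with Prime-Order PSK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct linear codes on graphs whose minimum pseudodistance, with $q$-ary phase-shift keying (PSK) over the additive white Gaussian noise (AWGN) channel, approaches the Gilbert--Varshamov (GV) bound for ordinary Euclidean distance. This holds for prime $q$ at all rates up to $\log_2 q-3$ bits per symbol, and for $q=2$ at all rates up to $0.36$ bit. At higher binary rates, the loss in rate is below $0.027$ bit. The graphs have state variables, and their degrees and alphabet sizes are bounded by constants, which are very large. In the ranges where the bound is approached, a linear program of size proportional to the block length therefore corrects every noise vector of norm up to nearly half the GV distance. The codes are multilevel concatenated codes with random constituents, placed on a high-dimensional expander.
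\end{abstract}

\section{Introduction}
\subsection{Background}

A maximum-likelihood receiver has to separate the transmitted signal from the other codewords. A receiver that works locally on a graph has to separate it from the \emph{pseudocodewords} of the graph as well~\cite{Wiberg},~\cite{VK-covers}. For linear-programming (LP) decoding, these account for all errors~\cite{FWK},~\cite{FSBG}. The role of the minimum Euclidean distance is then taken by the \emph{minimum pseudodistance}~\cite{FKKR}, which is never larger. The benchmark for the former is the Gilbert--Varshamov (GV) bound, and it is natural to ask whether graphs of bounded local complexity can meet the same benchmark for the latter.

Vontobel and Koetter~\cite{VK-bounds} gave an eigenvalue bound and an LP bound on the minimum pseudoweight of a binary parity-check matrix. Skachek and Flanagan~\cite{SF} extended both to $q$-ary PSK, and their paper is our starting point. For the usual families, however, the AWGN pseudoweight is far below the GV distance. It is sublinear in the length for regular low-density parity-check (LDPC) codes of positive design rate~\cite{VK-covers}, and it is bounded for every parity-check matrix of a typical random code~\cite{ZSF}. Expander codes have linear pseudoweight on the binary symmetric channel~\cite{KS}. They achieve capacity under LP decoding~\cite{FS}, but the proven worst-case radius is about a quarter of the product of the constituent distances~\cite{FS},~\cite{Skachek}.

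The ordinary distance is better understood. Concatenated codes~\cite{Thommesen} and low-rate graph codes~\cite{BZ-distance} with random constituents meet the GV bound. Algorithms based on list recovery decode binary codes on that bound up to half their Hamming distance at low rates~\cite{GI}, and in nearly linear time at rates up to $0.02$~\cite{HRW}. These results do not bound the pseudodistance.

In this work, we show that for prime $q$ and a wide range of rates, pseudocodewords need cost nothing relative to the GV bound. Let $0<\Delta<2$, and let $I(\Delta)$ be the GV rate for squared Euclidean distance $\Delta n$ at length $n$. Theorem~\ref{thm:main} gives an explicit function $R^*(\Delta)$ such that every smaller rate is attained by LDPC codes which have graphs of bounded complexity and squared minimum pseudodistance at least $\Delta n$. This function is never below the Blokh--Zyablov bound. In Section~\ref{sec:gv} we prove the following.
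\begin{itemize}
\item $R^*(\Delta)=I(\Delta)$ whenever $I(\Delta)$ is at most $\log_2q-3$ bits. Every spectral efficiency is thus covered by a suitable $q$.
\item For $q=2$, equality holds whenever $I(\Delta)$ is at most $0.36$ bit, and the difference is always below $0.027$ bit.
\end{itemize}
We know of no earlier family of positive rate and bounded complexity whose minimum pseudodistance approaches the GV bound.

Our graphs have state variables, as in~\cite{Wiberg},~\cite{FKKR}. They are more general than the Tanner graphs of parity-check matrices treated in~\cite{SF}, and we make no claim for that narrower class. The constituent codes are random, and the constants are too large for practical use. The decoding guarantee concerns the LP receiver and the Euclidean norm of the noise.

Several ingredients are borrowed. We use multilevel concatenation~\cite{BlokhZyablov},~\cite{BZ-multi}, with outer codes modelled on those of Roth and Skachek~\cite{RS}, which build on~\cite{AEL}. The inner codes are independent and random, as in~\cite{Thommesen}. Combining this choice with list decoding is the idea of~\cite{GI}, and list decoding level by level is due to Guruswami and Rudra~\cite{GR}. High-dimensional expanders were used for list decoding in~\cite{DHKLT}, and distance bounds for the pseudocodewords of semidefinite relaxations appear in~\cite{JST}.

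The new part is the passage from codewords to LP pseudocodewords. We show that a pseudocodeword of small pseudodistance can be reweighted so that it lives on short lists and remains nearly consistent (Section~\ref{sec:ineq}). A counting bound for families of subspaces excludes such objects, even when they are not mixtures of codewords (Section~\ref{sec:count}).

\subsection{Basic Definitions}

Throughout, $q$ is prime and $\ff=\zz_q$. The modulation $\cM(j)=\exp(2\pi\imath j/q)$ is applied to vectors entry by entry, so the zero word is sent as the all-one vector $\ones$. The rate of $\code\subseteq\ff^n$ is $n^{-1}\ln|\code|$, in nats unless bits are specified. We write $z^+=\max\{z,0\}$, and $\E[\varphi;\cE]$ for the mean of $\varphi$ times the indicator of the event $\cE$.

\begin{definition}
A \emph{graph with states} is a bipartite graph on variable nodes and constraint nodes. Each variable has an alphabet, which is a finite vector space over $\ff$. There are $n$ \emph{symbol} variables, with alphabet $\ff$, and the other variables are \emph{states}. Each constraint has a \emph{local code}, which is a subspace of the product of the alphabets of its neighbours. The code of the graph consists of the symbol parts of the assignments that satisfy all constraints. A family of graphs is \emph{bounded} if it has $O(n)$ nodes, bounded degrees and bounded alphabet sizes.
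\end{definition}

\begin{definition}
A \emph{pseudocodeword} $\bp$ consists of a probability distribution on each alphabet and on each local code, such that the distribution of each variable is the corresponding marginal at every adjacent constraint. Let $f_i$ be the distribution of symbol $i$. We call $\bp$ \emph{nonzero} if $f_i(0)<1$ for some $i$.
\end{definition}

A valid assignment on a finite cover of the graph gives a pseudocodeword, by taking empirical distributions over the copies of each node. Our bounds therefore apply to graph-cover pseudocodewords of all degrees.

Let $\bxi\in\cc^n$ have entries $\xi_i=\sum_jf_i(j)\cM(j)$. The squared pseudodistance of a nonzero $\bp$ is $d^2(\bp)=S^2/V$, where~\cite{FKKR},~\cite{KSR},~\cite{SF}
\[
S=2\sum_{i=1}^n(1-\re\xi_i),\qquad V=\|\bxi-\ones\|^2 .
\]
Let $d_{\min}$ be the infimum of $d(\bp)$ over nonzero $\bp$. On receiving $\by$, the LP decoder maximizes $\re\langle\by,\bxi\rangle$ over all pseudocodewords. Since
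\[
\re\langle\by,\bxi-\ones\rangle\le-S/2+\|\by-\ones\|\sqrt V ,
\]
it returns the zero word whenever $\|\by-\ones\|<d_{\min}/2$. Translation by a valid assignment permutes the pseudocodewords and rotates each signal coordinate. Hence the same radius is corrected around every codeword.

Let $X$ be uniform on the constellation $\cM(\ff)$. For $w\ge0$ put
\begin{align*}
I(w)&=\sup_{\beta\ge0}\big\{-\beta w-\ln\E e^{-\beta|1-X|^2}\big\},\\
J(w)&=\sup_{\beta\ge0}\,\inf_{y\in\cc}\big\{-\beta w-\ln\E e^{-\beta|y-X|^2}\big\}.
\end{align*}
By the Chernoff bound, a uniformly random modulated word of length $b$ lies within squared distance $wb$ of $\ones$ with probability at most $e^{-bI(w)}$. For an arbitrary centre, the probability is at most $e^{-bJ(w)}$. The number $I(\Delta)$ is the GV rate for PSK (cf.~\cite{Piret}).

Both functions are convex and nonincreasing, and $0\le J\le I\le\ln q$. The function $I$ is continuously differentiable for $w>0$, and is positive exactly for $w<2$. For $w>0$ define
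\begin{align*}
K(w)&=I(w)-wI'(w),\\
\Phi(w)&=\min\{K(w),\,J(w/4)\}.
\end{align*}
These functions are continuous and nonincreasing, and vanish for $w\ge2$. The derivative of $zI(\Delta/z)$ in $z$ is $K(\Delta/z)$, so
\begin{equation}
zI(\Delta/z)=\int_0^zK(\Delta/t)\,dt .
\label{eq:K}
\end{equation}
The rate that we shall attain is
\begin{equation}
R^*(\Delta)=\int_0^1\Phi(\Delta/t)\,dt .
\label{eq:Rstar}
\end{equation}
If $x_0$ is a constellation point nearest to $y$, then $|x_0-X|\le2|y-X|$, which gives $J(w/4)\ge I(w)$. Thus $I\le\Phi\le K$, and
\[
\int_0^1I(\Delta/t)\,dt\;\le\;R^*(\Delta)\;\le\;I(\Delta).
\]
The left side is the Blokh--Zyablov bound for PSK.

\section{Code Construction}
\label{sec:code}

We use hypergraphs whose edges, called \emph{faces}, have $k$ vertices each. The \emph{walk} on a hypergraph chooses a uniform face through the current vertex, and moves to a uniform other vertex of that face. The \emph{link} of a vertex $v$ is the hypergraph with faces $u\setminus\{v\}$, for $u\ni v$. We need the following result of Kaufman and Oppenheim~\cite{KO}; see also \cite[Theorem 5.7]{HS}.

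\begin{theorem}
\label{thm:KO}
For each $k\ge3$ there is a number $D$, and there are arbitrarily large hypergraphs with faces of size $k$, with the following properties. Every vertex lies in exactly $D$ faces. The walks on the hypergraph and on all vertex links have second largest eigenvalue at most $1/k$.
\end{theorem}

The degrees are equal because the vertices in this construction are the cosets of $k$ subgroups of the same order. Fix such a hypergraph, with $N$ vertices. The letters $v$ and $u$ always denote a vertex and a face, respectively. For a real function $g$ on the vertices, let $\bar g(u)$ be its average over $u$.

\begin{lemma}
\label{lem:var}
Let $u$ be uniform among all faces, or among the faces through a fixed vertex. Then
\[
\Var\bar g(u)\le(2/k)\,\E\,\overline{g^2}(u).
\]
\end{lemma}
\begin{IEEEproof}
List the vertices of $u$, omitting the fixed one if there is one, in random order $v_1,\dots,v_{k'}$. Any two of them form a stationary step of the relevant walk. So the covariance of $g(v_i)$ and $g(v_j)$, for $i\ne j$, is at most $\Var g(v_1)/k$. Therefore
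\[
\Var\sum_ig(v_i)\le2k'\,\E g(v_1)^2\le2k\,\E\,\overline{g^2}(u).
\]
Divide by $k^2$.
\end{IEEEproof}

Fix $0<\Delta<2$ and $0<R<R^*(\Delta)$. By continuity, we can choose $\alpha>0$ such that $\Delta'=\Delta+8\alpha<2$ and $(1-\alpha)R^*(\Delta')>R$. For an integer $m$, set $r_1=0$ and, for $2\le\ell\le m$,
\[
\rho_\ell=\frac{m\Delta'}{4(\ell-1)},\quad
r_\ell=(1-\alpha)\Phi(4\rho_\ell),\quad
\sigma_\ell=r_\ell-r_{\ell-1}.
\]
All $\sigma_\ell$ are nonnegative. The indices with $\sigma_\ell>0$ are called \emph{levels}. Every level has $r_\ell<J(\rho_\ell)$ and $4\rho_\ell<2$. Put
\[
F(z)=\sum_\ell\sigma_\ell(z-\ell/m)^+,\qquad\Gamma(z)=zI(\Delta'/z),
\]
with $\Gamma(0)=0$. Between $\ell/m$ and $(\ell+1)/m$, the slope of $F$ is $r_\ell\le(1-\alpha)\Phi(\Delta'/z)$. By~(\ref{eq:K}), $\Gamma$ is nondecreasing and
\begin{equation}
F(z)\le(1-\alpha)\Gamma(z)\qquad(0\le z\le1).
\label{eq:F}
\end{equation}
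Also, $F(1)$ is a Riemann sum tending to $(1-\alpha)R^*(\Delta')$. Fix $m$ with $F(1)-(\ln q)/m>R$. If $\ell_0$ is the lowest level, then $m\Delta'/\ell_0<2$, so $\Gamma(\ell_0/m)>0$.

Two parameters remain. We shall choose a large multiple $k$ of $m$, and afterwards a large inner length $b$. Neither depends on $N$. Write
\[
\eps=(2/k)^{1/6},\quad
s_\ell=\Big\lfloor\frac{\sigma_\ell b}{D\ln q}\Big\rfloor,\quad
\hat\sigma_\ell=\frac{s_\ell D\ln q}{b}\le\sigma_\ell .
\]
In the proofs below, constants implied by $O(\cdot)$ depend only on $q,\Delta,\alpha,m$. In particular, they do not depend on $k,D,b,N$ or the pseudocodeword.

A \emph{slot} is a triple $(v,u,\ell)$, where $v\in u$ and $\ell$ is a level. It holds an entry $a_{v,u,\ell}\in\ff^{s_\ell}$. We group the entries by vertex and by face:
\[
a_{v,\ell}=(a_{v,u,\ell})_{u\ni v},\qquad c_{u,\ell}=(a_{v,u,\ell})_{v\in u}.
\]
Let $a_v=(a_{v,\ell})_\ell$ and $c_u=(c_{u,\ell})_\ell$. The space $\cA_v$ of all words $a_v$ has dimension $D\sum_\ell s_\ell\le(1-\alpha)b$.

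Let $\cR_\ell$ be a Reed--Solomon code of length $D$ and distance $\lceil D/m\rceil$ over the field of order $q^{s_\ell}$, which we identify with $\ff^{s_\ell}$. Let $H_{u,\ell}$ be an $(\ell ks_\ell/m)\times ks_\ell$ matrix over $\ff$, and let $G_v:\cA_v\to\ff^b$ be linear. The code $\code$, of length $n=Nb$, consists of the words $(G_va_v)_v$ for which
\begin{equation}
a_{v,\ell}\in\cR_\ell,\qquad H_{u,\ell}\,c_{u,\ell}=0
\label{eq:constraints}
\end{equation}
for all $v,u,\ell$. The list bound in the next lemma follows the argument of Zyablov and Pinsker~\cite{ZP}.

\begin{lemma}
\label{lem:local}
There is $L=O(1)$ such that, for large $b$, each of the following holds with probability at least $1/2$ for a uniformly random matrix.
\begin{itemize}
\item[(H)] Every nonzero word of $\ker H_{u,\ell}$ has at least $\ell k/m$ nonzero entries.
\item[(G)] $G_v$ is injective. For every level $\ell$, every $\by\in\cc^b$ and every choice of the parts $a_{v,j}$ with $j>\ell$, at most $L$ words $a_v$ with these parts satisfy $\|\by-\cM(G_va_v)\|^2\le\rho_\ell b$.
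\end{itemize}
\end{lemma}
\begin{IEEEproof}
By the union bound, (H) fails with probability at most $2^kq^{-s_\ell}$, and injectivity fails with probability at most $q^{-\alpha b}$.

For the list bound, rotating the coordinates of $\by$ reduces the claim to the case $a_{v,j}=0$ for $j>\ell$. There are at most $e^{r_\ell b}$ such words. Choose $\eta>0$ with $J(\rho_\ell+\eta)\ge r_\ell+\eta$ at all levels. Project each coordinate of $\by$ onto the unit disc, and round it to a fixed finite grid $Y$. If $Y$ is fine enough, this adds at most $\eta b$ to the squared distance from any modulated word.

Linearly independent words have independent uniform images under $G_v$. So the probability that some $t$ linearly independent words are all mapped within squared distance $(\rho_\ell+\eta)b$ of one point of $Y^b$ is at most $|Y|^be^{-t\eta b}$. This tends to zero for a fixed $t>\eta^{-1}\ln|Y|$. Take $L=q^t$.
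\end{IEEEproof}

We draw all matrices independently and uniformly, conditioned on (H) and (G). Counting constraints shows that the rate of $\code$ is at least $\sum_\ell\hat\sigma_\ell(1-\ell/m-1/m)$, which exceeds $R$ for large $b$. Each $a_v$ is a linear function of its own block of $b$ symbols, so $\code$ has a parity-check matrix with bounded row and column weights.

The graph $\graph$ for $\code$ has a state for each face and a constraint for each vertex. The state of $u$ is a tuple $A_u=(a_v)_{v\in u}$ which satisfies~(\ref{eq:constraints}) at $u$ and at the vertices of $u$. The constraint of $v$ is joined to the states $A_u$ with $u\ni v$, and to the $b$ symbols of block $v$. It requires that
\begin{itemize}
\item any two of these states give the same word $a_{v'}$ to \emph{every} vertex $v'$ that their faces share;
\item the block of symbols equals $G_va_v$.
\end{itemize}
Agreement at $v'=v$ would suffice to define $\code$. Agreement at the other vertices serves only to restrict the pseudocodewords. As $N$ grows, these graphs form a bounded family.

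\section{Inequalities for Subspaces and Measures}
\label{sec:count}

In this section, $\E$ is the average over a uniform pair $(v,u)$ with $v\in u$. For $a\in\cA_v$, let
\[
w_v(a)=\|\ones-\cM(G_va)\|^2/b\le4 .
\]

\begin{definition}
An \emph{$M$-frame} consists of a subspace $W_{v,u,\ell}\subseteq\ff^{s_\ell}$ of dimension at most $M$ for each slot, and of linearly independent sets $B_v\subseteq\cA_v$ and $B_{u,\ell}\subseteq(\ff^{s_\ell})^k$ for all $v,u,\ell$. Every entry of every word in these sets must lie in the subspace of its slot. The frame is \emph{valid} if $B_{u,\ell}\subseteq\ker H_{u,\ell}$ for all $u,\ell$.
\end{definition}

\begin{lemma}
\label{lem:frames}
Fix $k$ and $M$. There is $b_0$, independent of $N$, such that for $b\ge b_0$, with probability at least $1-e^{-N}$, every valid $M$-frame satisfies
\begin{multline}
\E\sum_{a\in B_v}I(w_v(a))\\
+\sum_\ell\hat\sigma_\ell\,\E\Big[\frac\ell m|B_{u,\ell}|-\dim W_{v,u,\ell}\Big]\le\eps^2 .
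\label{eq:frame}
\end{multline}
\end{lemma}
\begin{IEEEproof}
Call the left side $\Theta$. There are $ND$ pairs $(v,u)$ and $ND/k$ faces, so
\begin{multline*}
e^{n\Theta}=\prod_v\prod_{a\in B_v}e^{bI(w_v(a))}\cdot\prod_{u,\ell}q^{|B_{u,\ell}|\ell ks_\ell/m}\\
\cdot\prod_{v,u,\ell}q^{-s_\ell\dim W_{v,u,\ell}} .
\end{multline*}
We bound the mean of the sum of $e^{n\Theta}$ over all valid frames, first for unconditioned matrices.

Fix a frame. The probability that it is valid is the reciprocal of the second product. The variables $w_v(a)$, $a\in B_v$, are independent of each other and of validity. Each takes at most $(b+1)^q$ values, and a value $w$ has probability at most $e^{-bI(w)}$. Since $|B_v|\le mDM$, the first product has mean at most $(b+1)^{qmDMN}$.

Given the subspaces, each $B_v$ and each $B_{u,\ell}$ is a subset of a space whose size is bounded independently of $b$ and $N$. So these sets can be chosen in at most $C_1^N$ ways, with $C_1$ independent of $b$ and $N$. At most $q^{s_\ell j}$ subspaces of $\ff^{s_\ell}$ have dimension $j$. Hence summing the third product over all subspaces gives at most $M+1$ per slot.

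Conditioning on (H) and (G) costs at most a factor $2$ per matrix. The mean of the sum is therefore at most $b^{C_2N}$, with $C_2$ independent of $b\ge2$ and $N$. By Markov's inequality, with probability at least $1-e^{-N}$ all valid frames have $\Theta\le(C_2\ln b+1)/b$. This is at most $\eps^2$ for large $b$.
\end{IEEEproof}

The local words of a pseudocodeword have unequal probabilities and may be linearly dependent. We convert them to frames by a form of the principal partition of a matroid (cf.~\cite{Fujishige}). A \emph{measure} $\mu$ on a finite vector space gives nonnegative masses to the nonzero vectors, with total $|\mu|$. Its image $\pi\mu$ under a linear map $\pi$ omits any mass sent to zero. For $\tau>0$, let $W_\tau(\mu)$ be a subspace of largest dimension among those that maximize $\mu(W)-\tau\dim W$. It is spanned by the support points that it contains, and it is zero for $\tau>|\mu|$.

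\begin{lemma}
\label{lem:layers}
The subspaces $W_\tau(\mu)$ have the following properties.
\begin{enumerate}
\item If $\pi\mu\le\mu'$ pointwise, then $\pi W_\tau(\mu)\subseteq W_\tau(\mu')$.
\item $\int_0^\infty\dim W_\tau(\mu)\,d\tau=|\mu|$.
\item For each function $\varphi\ge0$, there are bases $B_\tau$ of $W_\tau(\mu)$ with
\[
\int_0^\infty\sum_{a\in B_\tau}\varphi(a)\,d\tau\ge\sum_a\mu(a)\varphi(a).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $W=W_\tau(\mu)$, $W'=W_\tau(\mu')$ and $W_0=W\cap\pi^{-1}W'$. By the optimality of $W$, we have $\mu(W\setminus W_0)\ge\tau\dim(W/W_0)$. Passing from $W'$ to $W'+\pi W$ raises the dimension by $\dim(W/W_0)$, and raises the $\mu'$-mass by at least $\mu(W\setminus W_0)$. So $W'+\pi W$ is also a maximizer, and it must equal $W'$.

2) The maximum value is a continuous piecewise linear function of $\tau$. It falls from $|\mu|$ to $0$, with slope $-\dim W_\tau(\mu)$ away from its breakpoints.

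3) Choose $B_\tau$ greedily from the support points in $W_\tau(\mu)$, in decreasing order of $\varphi$. Let $\mu^t$ be the restriction of $\mu$ to $\{\varphi>t\}$. The space $W_\tau(\mu^t)$ is spanned by support points with $\varphi>t$, and it lies in $W_\tau(\mu)$ by 1). So at least $\dim W_\tau(\mu^t)$ members of $B_\tau$ have $\varphi>t$. Integrate over $\tau$ using 2), and then over $t\ge0$.
\end{IEEEproof}

\begin{corollary}
\label{cor:measures}
Suppose that all valid $M$-frames satisfy~(\ref{eq:frame}). Let $\mu_v$, $\mu_{u,\ell}$ and $\mu_{v,u,\ell}$ be measures of mass at most $T$ on $\cA_v$, $\ker H_{u,\ell}$ and $\ff^{s_\ell}$, respectively. Assume that each $\mu_{v,u,\ell}$ has at most $M$ support points, and that it dominates the images of both $\mu_v$ and $\mu_{u,\ell}$ in its slot. Then
\begin{multline*}
\E\sum_a\mu_v(a)I(w_v(a))\\
\le\sum_\ell\hat\sigma_\ell\,\E\Big[|\mu_{v,u,\ell}|-\frac\ell m|\mu_{u,\ell}|\Big]+\eps^2T .
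\end{multline*}
\end{corollary}
\begin{IEEEproof}
For each $\tau$, take the subspaces $W_\tau(\mu_{v,u,\ell})$, any bases of the $W_\tau(\mu_{u,\ell})$, and the bases of the $W_\tau(\mu_v)$ given by part 3) for $\varphi(a)=I(w_v(a))$. By part 1), they form a valid $M$-frame. Integrate~(\ref{eq:frame}) over $0<\tau\le T$, and use parts 2) and 3).
\end{IEEEproof}

\section{Inequalities for Pseudocodewords}
\label{sec:ineq}

In this section we use only properties (H) and (G), and we assume that $m^2\eps^3\le1/2$. Fix a nonzero pseudocodeword $\bp$ of $\graph$. Choose a uniform vertex $v$ and draw a local codeword $\omega$ from the distribution at its constraint. Then choose a uniform face $u\ni v$, and let $A_u$ be its state in $\omega$. From now on, $\E$ and the $L^2$ norm $\|\cdot\|_2$ refer to this experiment.

The law of $A_u$ given $(v,u)$ does not depend on $v$, by the definition of a pseudocodeword. Hence $v$ is uniform in $u$ given $(u,A_u)$. For a function $g=g(v,a_v)$, let $\bar g$ be its average over the vertices of $u$, with their words read from $A_u$. Then
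\begin{equation}
\E[\varphi g]=\E[\varphi\bar g]\quad\text{for every }\varphi=\varphi(u,A_u).
\label{eq:swap}
\end{equation}
Write $\varphi^*=\E[\varphi\mid v,\omega]$. The local codeword $\omega$ gives a single word to each vertex in the faces through $v$. So Lemma~\ref{lem:var} applies conditionally on $(v,\omega)$. Taking a positive part does not increase a variance, and we obtain
\begin{equation}
\|\varphi-\varphi^*\|_2\le\eps^3\|g\|_2\quad\text{for }\varphi=\bar g\text{ and }\varphi=(\bar g)^+ .
\label{eq:coherent}
\end{equation}

Let $\chi$ be the indicator of $a_v\ne0$, and put
\[
Z=\bar\chi,\quad x_v=\E[\chi\mid v],\quad x_u=\E[Z\mid u],\quad x=\E\chi .
\]
Thus $x_u$ is the average of $x_v$ over $v\in u$. The number $x$ is positive but may be arbitrarily small, so every error term has to be proportional to $x$.

If $\chi=1$, then the distance of the codes $\cR_\ell$ forces $c_u\ne0$ for at least $D/m$ faces through $v$. If $c_u\ne0$, then $Z\ge\ell_0/m$ by (H). In particular,
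\begin{equation}
\chi\le m^2Z^* .
\label{eq:cone}
\end{equation}
As in the eigenvalue bounds of~\cite{VK-bounds} and~\cite{SF}, such a local inequality forces the nonzero mass to spread out.

\begin{lemma}
\label{lem:spread}
We have $\|x_u\|_2\le\|x_v\|_2=O(x)$ and $\|(x_v-m^2x)^+\|_2=O(\eps^3x)$.
\end{lemma}
\begin{IEEEproof}
The first inequality is Jensen's. Averaging~(\ref{eq:cone}) over $\omega$ gives
\[
x_v-m^2x\le m^2\,\E[x_u-x\mid v].
\]
By Lemma~\ref{lem:var}, the right side has norm at most $m^2\eps^3\|x_v\|_2\le\|x_v\|_2/2$. So $\|x_v\|_2\le2m^2x$, and both estimates follow.
\end{IEEEproof}

Given a vector $\by\in\cc^n$ with blocks $\by_v$, define the random variables
\[
w=w_v(a_v),\qquad\theta=\|\by_v-\cM(G_va_v)\|^2/b .
\]
The next lemma selects the part of $\bp$ that lies close to a suitable $\by$.

\begin{lemma}
\label{lem:weight}
Suppose that $d^2(\bp)\le\Delta n$. Then there are $\by\in\cc^n$ and a function $\psi=\psi(u,A_u)\in[0,1]$ such that
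\begin{gather}
\bar\theta\le\Delta'/4\ \text{ and }\ \bar w\le\Delta'\quad\text{whenever }\psi>0,
\label{eq:psi1}\\
\E\big[\chi\,|\psi-\psi^*|\big]=O(\eps x),
\label{eq:psi2}\\
\E[\psi\chi]\ge\frac{\alpha x}{2m^2}-O(\eps x).
\label{eq:psi3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Start with $\by=\ones+\frac S{2V}(\bxi-\ones)$, and let $\nu=\|\by_v-\ones\|^2/b$. Then $\E\nu=d^2(\bp)/(4n)\le\Delta/4$. We have
\[
\theta-\nu=w-\tfrac2b\re\langle\by_v-\ones,\cM(G_va_v)-\ones\rangle .
\]
Both terms on the right have mean $S/n$, so $\E(\theta-\nu)=0$. The second term has absolute value at most $4\chi\sqrt\nu$.

Now replace $\by_v$ by $\ones$ in each block where $\nu>\eps^{-2}$. By Lemma~\ref{lem:spread}, this changes $\E(\theta-\nu)$ by at most
\begin{multline*}
4\,\E[x_v\sqrt\nu;\ \nu>\eps^{-2}]\\
\le4m^2x\eps\,\E\nu+4\|(x_v-m^2x)^+\|_2\sqrt{\E\nu}=O(\eps x).
\end{multline*}
From here on, $\by$, $\nu$ and $\theta$ refer to the modified vector. The function $g=\alpha\chi+\nu-\theta$ satisfies
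\[
\E g\ge\alpha x-O(\eps x),\qquad|g|=O(\chi/\eps).
\]

Call a face \emph{noisy} if $\bar\nu>\Delta/4+\alpha$. Since $\E\nu^2\le\eps^{-2}\Delta/4$, Lemma~\ref{lem:var} and Chebyshev's inequality show that a fraction $O(\eps^4)$ of the faces are noisy. Let $\psi=0$ on these faces, and $\psi=(\bar g)^+$ on the others. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:spread},
\begin{equation}
\E|\psi-(\bar g)^+|=O(1/\eps)\,\E[x_u;\ u\text{ noisy}]=O(\eps x).
\label{eq:noisy}
\end{equation}

If $\psi>0$, then $\psi+\bar\theta=\alpha Z+\bar\nu\le\Delta'/4$. This gives $\psi\le1$ and, because $w\le2\theta+2\nu$, it also gives~(\ref{eq:psi1}).

By~(\ref{eq:coherent}) and~(\ref{eq:noisy}), the left side of~(\ref{eq:psi2}) is at most $\sqrt x\,\eps^3\|g\|_2+O(\eps x)$. As $\|g\|_2=O(\sqrt x/\eps)$, we obtain~(\ref{eq:psi2}).

Finally, let $\zeta=1/(2m^2)$. If $\chi=1$ and $Z<\zeta$, then $Z^*-Z>\zeta$ by~(\ref{eq:cone}). Equations~(\ref{eq:swap}) and~(\ref{eq:coherent}), applied to $\chi$, yield
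\[
\E[Z;\ Z<\zeta]=\E[\chi;\ Z<\zeta]\le\eps^6x/\zeta^2 .
\]
We also have $\psi=O(Z/\eps)$ and, by~(\ref{eq:noisy}), $\E\psi\ge\alpha x-O(\eps x)$. Hence
\[
\E[\psi\chi]=\E[\psi Z]\ge\zeta\,\E[\psi;\ Z\ge\zeta]\ge\zeta\alpha x-O(\eps x).
\]
\end{IEEEproof}

For the rest of the section, assume that $d^2(\bp)\le\Delta n$, and fix $\by$ and $\psi$ as in the lemma.

\begin{corollary}
\label{cor:transfer}
Let $\cE$ be an event determined by $(v,\omega)$, on which $\chi=1$. Suppose that $\Pr(\cE'\mid v,\omega)\ge1/m$ on $\cE$. Then
\[
\E[\psi;\cE]\le m\,\E[\psi;\cE']+O(\eps x).
\]
\end{corollary}
\begin{IEEEproof}
We have $\E[\psi;\cE]=\E[\psi^*;\cE]\le m\,\E[\psi^*\chi;\cE']$. Now apply~(\ref{eq:psi2}).
\end{IEEEproof}

The following lemma is a weighted, local counterpart of the multilevel list decoder in~\cite{GR}. What matters is that the list size does not depend on $b$.

\begin{lemma}
\label{lem:lists}
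There is $M_0$, depending only on $m,L,k,D$, and there are sets $\cL_{v,\ell}\subseteq\cR_\ell$ and $\cL_{u,\ell}\subseteq\ker H_{u,\ell}$ of size at most $M_0$, such that at each level
\begin{align}
\E[\psi;\ c_{u,\ell}\notin\cL_{u,\ell}]&=O(\eps x),\label{eq:listu}\\
\E[\psi;\ a_{v,\ell}\notin\cL_{v,\ell}]&=O(\eps x).\label{eq:listv}
\end{align}
\end{lemma}
\begin{IEEEproof}
We work downward from the highest level. Suppose that the lists at all levels $j>\ell$ have been defined. Let $\cK_v$ be the set of words $a_v$ with $\theta\le\rho_\ell$ and with $a_{v,j}\in\cL_{v,j}$ for all $j>\ell$. By (G),
\[
|\cK_v|\le L\prod_{j>\ell}|\cL_{v,j}|.
\]
Let $\cL_{u,\ell}$ consist of the words of $\ker H_{u,\ell}$ which, for all but fewer than $\ell k/m$ vertices $v\in u$, agree in the slot $(v,u,\ell)$ with some member of $\cK_v$. By (H), such a word is determined by the set of agreeing slots and its entries there. So $|\cL_{u,\ell}|\le\prod_{v\in u}(1+|\cK_v|)$.

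Suppose that $\psi>0$ and $c_{u,\ell}\notin\cL_{u,\ell}$. Then at least $\ell k/m$ vertices of $u$ have $a_v\notin\cK_v$. By~(\ref{eq:psi1}), at most $k\Delta'/(4\rho_\ell)=(\ell-1)k/m$ vertices of $u$ have $\theta>\rho_\ell$. So at least $k/m$ vertices have $a_{v,j}\notin\cL_{v,j}$ for some $j>\ell$. By~(\ref{eq:swap}), the left side of~(\ref{eq:listu}) is at most
\[
m\sum_{j>\ell}\E[\psi;\ a_{v,j}\notin\cL_{v,j}]=O(\eps x).
\]

Let $\cL_{v,\ell}$ consist of zero and of the words of $\cR_\ell$ which, for all but fewer than $D/m$ faces $u\ni v$, agree in the slot $(v,u,\ell)$ with some member of $\cL_{u,\ell}$. As before, $|\cL_{v,\ell}|\le1+\prod_{u\ni v}(1+|\cL_{u,\ell}|)$. If $a_{v,\ell}\notin\cL_{v,\ell}$, then $\chi=1$, and $c_{u,\ell}\notin\cL_{u,\ell}$ for at least $D/m$ faces through $v$. Corollary~\ref{cor:transfer} now gives~(\ref{eq:listv}).

There are at most $m$ steps, so the list sizes and the implied constants are bounded as stated.
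\end{IEEEproof}

\section{Bound on the Minimum Pseudodistance}

Combining the last two sections gives our main result.

\begin{theorem}
\label{thm:main}
Let $q$ be prime, $0<\Delta<2$ and $0<R<R^*(\Delta)$. There are LDPC codes over $\zz_q$, of rate at least $R$ and arbitrarily large length $n$, which are represented by a bounded family of graphs with states such that
\[
d_{\min}^2\ge\Delta n
\]
with $q$-ary PSK. For every transmitted codeword, an LP with $O(n)$ variables and constraints corrects all noise vectors of norm less than $\frac12\sqrt{\Delta n}$.
\end{theorem}
\begin{IEEEproof}
Use the construction of Section~\ref{sec:code}. Given $k$, let $M=2M_0$, with $M_0$ from Lemma~\ref{lem:lists}. Take $b$ large enough for the rate estimate and for Lemmas~\ref{lem:local} and~\ref{lem:frames}. With probability at least $1-e^{-N}$, all valid $M$-frames satisfy~(\ref{eq:frame}). Fix such a choice of matrices. We assume that some nonzero $\bp$ has $d^2(\bp)\le\Delta n$, and derive a contradiction for large $k$.

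Define measures by
\begin{align*}
\mu_v(a)&=\E[\psi;\ a_v=a\mid v],\\
\mu_{u,\ell}(c)&=\E[\psi;\ c_{u,\ell}=c\mid u]
\end{align*}
for nonzero $a\in\prod_\ell\cL_{v,\ell}$ and nonzero $c\in\cL_{u,\ell}$, with mass zero on all other words. Their masses are at most $x_v$ and $mx_u$, respectively. Replace $\mu_v$ by zero if $x_v>x/\eps$, and replace $\mu_{u,\ell}$ by zero if $x_u>x/\eps$. By Lemma~\ref{lem:spread},
\[
\E[x_v;\ x_v>x/\eps]\le\eps\|x_v\|_2^2/x=O(\eps x),
\]
and likewise for $x_u$. Together with Lemma~\ref{lem:lists} and $I\le\ln q$, this shows that
\begin{align*}
\E\sum_a\mu_v(a)I(w_v(a))&\ge\E[\psi\chi I(w)]-O(\eps x),\\
\E|\mu_{u,\ell}|&\ge\E[\psi;\ c_{u,\ell}\ne0]-O(\eps x).
\end{align*}

Let $\mu_{v,u,\ell}$ be the pointwise maximum of the images of $\mu_v$ and $\mu_{u,\ell}$ in their common slot. It has at most $M$ support points, and all our measures have mass at most $T=2mx/\eps$. At a nonzero vector $t$, the two images are at most
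\[
\E[\psi^*;\ a_{v,u,\ell}=t\mid v,u]\ \text{ and }\ \E[\psi;\ a_{v,u,\ell}=t\mid v,u].
\]
The first bound uses the independence of $\omega$ and $u$ given $v$. A nonzero entry $a_{v,u,\ell}$ implies both $\chi=1$ and $c_{u,\ell}\ne0$. So, by~(\ref{eq:psi2}) and~(\ref{eq:swap}),
\begin{align*}
\E|\mu_{v,u,\ell}|&\le\E[\chi\max\{\psi,\psi^*\};\ c_{u,\ell}\ne0]\\
&\le\E[\psi Z;\ c_{u,\ell}\ne0]+O(\eps x).
\end{align*}

Insert these three estimates in Corollary~\ref{cor:measures}. Since $\eps^2T=O(\eps x)$, we get
\begin{align*}
\E[\psi\chi I(w)]
&\le\sum_\ell\hat\sigma_\ell\,\E[\psi(Z-\tfrac\ell m);\,c_{u,\ell}\ne0]+O(\eps x)\\
&\le\E[\psi F(Z)]+O(\eps x).
\end{align*}
For a lower bound on the left side, apply~(\ref{eq:swap}), and then Jensen's inequality over the vertices of $u$ with $a_v\ne0$. Using~(\ref{eq:psi1}), we find
\[
\E[\psi\chi I(w)]\ge\E[\psi Z\,I(\bar w/Z);\ Z>0]\ge\E[\psi\Gamma(Z)].
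\]
By~(\ref{eq:F}), the two bounds give $\alpha\,\E[\psi\Gamma(Z)]=O(\eps x)$.

When $c_u\ne0$ we have $\Gamma(Z)\ge\Gamma(\ell_0/m)>0$. Therefore $\E[\psi;\ c_u\ne0]=O(\eps x)$. Corollary~\ref{cor:transfer}, applied to the events $\chi=1$ and $c_u\ne0$, yields $\E[\psi\chi]=O(\eps x)$. Comparing with~(\ref{eq:psi3}) and dividing by $x$, we obtain $\alpha/(2m^2)=O(\eps)$. The implied constant does not depend on $k$, $b$, $N$ or $\bp$, so this is false for a large fixed $k$.
\end{IEEEproof}

\section{Gilbert--Varshamov Bound}
\label{sec:gv}

By~(\ref{eq:K}) and~(\ref{eq:Rstar}), we have $R^*(\Delta)=I(\Delta)$ provided that
\begin{equation}
J(w/4)\ge K(w)\qquad(\Delta\le w<2).
\label{eq:criterion}
\end{equation}
We now verify this condition in the ranges announced in the introduction. Let
\[
\Lambda_q(t)=\ln\E e^{t\re X},\qquad h_q(a)=\sup_{t\ge0}\{ta-\Lambda_q(t)\},
\]
so that $h_q'$ is the inverse of $\Lambda_q':[0,\infty)\to[0,1)$. We also allow $q=\infty$, meaning that $X$ is uniform on the unit circle. For $0<w<2$, put $a=1-w/2$ and $c=\sqrt{(1+a)/2}$. Then
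\begin{equation}
I(w)=h_q(a),\qquad K(w)=h_q(a)+(1-a)h_q'(a).
\label{eq:Kh}
\end{equation}

In terms of the modified Bessel functions $\mathsf I_j$,
\begin{equation}
\E e^{t\re(e^{-\imath\phi}X)}=\mathsf I_0(t)+2\sum_{j\ge1}\mathsf I_{jq}(t)\cos(jq\phi),
\label{eq:bessel}
\end{equation}
where the sum is absent for $q=\infty$. The coefficients are nonnegative. So $\Lambda_q\ge\Lambda_\infty$ and $h_q\le h_\infty$, and~(\ref{eq:bessel}) is largest at $\phi=0$. Taking $\beta=p/2$ and $|y|=r$ in the definition of $J$ gives, for all $p\ge0$,
\begin{equation}
J(w/4)\ge\min_{0\le r\le1}\Big\{\frac p2(c^2+r^2)-\Lambda_q(pr)\Big\}.
\label{eq:Jmin}
\end{equation}
Values $r>1$ can be ignored, because the derivative $p(r-\Lambda_q'(pr))$ is nonnegative there.

For $q\in\{2,\infty\}$, the ratio $\Lambda_q'(t)/t$ is decreasing. Indeed, it equals $(\tanh t)/t$ in the first case. In the second it equals $\sum_i2/(t^2+j_i^2)$, by the product formula $\mathsf I_0(t)=\prod_i(1+t^2/j_i^2)$ with real $j_i$. In these two cases, for $p=h_q'(c)/c$, the minimum in~(\ref{eq:Jmin}) is thus attained at $r=c$ and equals $h_q(c)$.

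The next lemma gives bounds of a familiar kind on Bessel function ratios.

\begin{lemma}
\label{lem:riccati}
Let $T_\gamma(a)=\gamma a+a/(1-a^2)$. Then $h_q'\le T_1$ for all $q\le\infty$, and $h_\infty'\ge T_{1/2}$.
\end{lemma}
\begin{IEEEproof}
Put $\Psi(t,a)=1-a^2-a/t$, which is decreasing in $a\ge0$. Bessel's equation $\mathsf I_j''+\mathsf I_j'/t=(1+j^2/t^2)\mathsf I_j$ shows that $A=\Lambda_q'$ satisfies $A'\ge\Psi(t,A)$, with equality for $q=\infty$. With $z=1-a^2$, we compute
\[
T_\gamma'(a)\,\Psi(T_\gamma(a),a)=\frac{\gamma(2-z+\gamma z^2)}{1+\gamma z}.
\]
This is at least $1$ for $\gamma=1$, and at most $1$ for $\gamma=1/2$. So the inverse $U_\gamma$ of $T_\gamma$ satisfies $U_1'\le\Psi(t,U_1)$ and $U_{1/2}'\ge\Psi(t,U_{1/2})$.

The function $U_1-A$ vanishes at $t=0$ and is decreasing wherever it is positive. Hence $U_1\le A$. The same argument gives $A\le U_{1/2}$ for $q=\infty$. Now pass to the inverse functions.
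\end{IEEEproof}

\begin{theorem}
\label{thm:gv}
Let $q\ge7$ be prime and $36/q^2\le\Delta<2$. Then $R^*(\Delta)=I(\Delta)$, so Theorem~\ref{thm:main} holds at every rate below the GV rate. This range contains every $\Delta$ with $0<I(\Delta)\le\ln(q/8)$.
\end{theorem}
\begin{IEEEproof}
Let $36/q^2\le w<2$ and $p=h_\infty'(c)/c$. By Lemma~\ref{lem:riccati}, $p\le1+4/w\le1+q^2/9$. In the formula $\mathsf I_j(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\phi-\imath j\phi}d\phi$, shift the contour by $-\imath\tau$. This gives
\[
\mathsf I_j(t)\le e^{-j\tau+t(\cosh\tau-1)}\,\mathsf I_0(t).
\]
Take $\tau=7/q\le1$, so that $\cosh\tau-1\le0.544\,\tau^2$. For $0\le t\le p$ we then have $t(\cosh\tau-1)\le0.544\,(1+49/9)<3.51$. By~(\ref{eq:bessel}),
\[
\Lambda_q(t)-\Lambda_\infty(t)\le\frac{2e^{3.51}}{e^7-1}<0.07 .
\]
Hence~(\ref{eq:Jmin}) gives $J(w/4)\ge h_\infty(c)-0.07$.

On the other hand, $h_q\le h_\infty$, equation~(\ref{eq:Kh}) and Lemma~\ref{lem:riccati} give
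\begin{multline*}
h_\infty(c)-K(w)\ge\int_a^cT_{1/2}(t)\,dt-(1-a)T_1(a)\\
=\frac12\ln(2+2a)+\frac1{1+a}+\frac{6a^2-7a-7}8 .
\end{multline*}
Call the last expression $\kappa(a)$. We have $\kappa''\ge3/2$ on $[0,1]$, while $\kappa(0.6)>0.076$ and $|\kappa'(0.6)|<0.054$. So $\kappa\ge0.076-0.054^2/3>0.07$ on $[0,1]$, which proves~(\ref{eq:criterion}).

For the final claim, take $\beta=q^2/72$ in the definition of $I$, and use $|1-\cM(j)|\ge4|j|/q$ for $|j|\le q/2$. This yields
\[
qe^{-I(36/q^2)}\le e^{1/2}\sum_{j\in\zz}e^{-2j^2/9}\le e^{1/2}\big(1+\sqrt{9\pi/2}\big)<8 .
\]
Thus $I(36/q^2)>\ln(q/8)$, and $I$ is nonincreasing.
\end{IEEEproof}

For $q=2$, the minimum AWGN pseudoweight is $d_{\min}^2/4$. The GV rate is $I(4\delta)=\ln2-\mathsf H(\delta)$, where $\mathsf H$ is the binary entropy function in nats.

\begin{theorem}
\label{thm:binary}
Let $q=2$ and $0<\delta<1/2$. Then
\[
R^*(4\delta)\ge\ln2-\mathsf H(\delta)-e^{-4},
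\]
where the loss of $e^{-4}$ nat is less than $0.027$ bit. If $\delta\ge0.161$, then $R^*(4\delta)=\ln2-\mathsf H(\delta)$. This covers all GV rates up to $0.36$ bit.
\end{theorem}
\begin{IEEEproof}
Here $h_2(a)=\ln2-\mathsf H((1-a)/2)$, and~(\ref{eq:Kh}) gives $K(w)=\ln(1+a)=\ln(2c^2)$. Write $c=1-2\eta$, so that $w/4=4\eta(1-\eta)$. Since $J(w/4)\ge h_2(c)$,
\[
K(w)-J(w/4)\le\mathsf H(\eta)+2\ln(1-2\eta).
\]
The right side is at most $\eta\ln(e/\eta)-4\eta\le e^{-4}$. Thus $\Phi\ge K-e^{-4}$, which proves the first claim.

The right side is also concave in $\eta$ and vanishes at $0$. It is negative at $0.042$, because $\mathsf H(0.042)<0.1743$ and $2\ln0.916<-0.1754$. It is therefore negative for all $\eta\ge0.042$, and in particular whenever $w/4\ge0.161$. This proves~(\ref{eq:criterion}). Finally, $1-\mathsf H(0.161)/\ln2>0.36$.
\end{IEEEproof}

\begin{example}
Let $q=2$ and $\delta=0.1$, for which the GV rate is about $0.531$ bit. Theorems~\ref{thm:main} and~\ref{thm:binary} give bounded graphs with states, of rate above $1/2$ bit, whose minimum AWGN pseudoweight is at least $0.1\,n$. At rate $1/2$, the GV value of the Hamming distance is about $0.11\,n$.
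\end{example}

\begin{example}
Gray-labelled QPSK consists of two orthogonal binary signals. Grouping the bits of the binary codes in pairs therefore approaches the GV bound for QPSK at all rates up to $0.72$ bit per symbol. The resulting codes are linear over $\zz_2$, though not necessarily over $\zz_4$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Wiberg} N. Wiberg, \emph{Codes and Decoding on General Graphs}, Ph.D. thesis, Link\"oping University, 1996.

\bibitem{VK-covers} P. O. Vontobel and R. Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078.

\bibitem{FWK} J. Feldman, M. J. Wainwright and D. R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

\bibitem{FSBG} M. F. Flanagan, V. Skachek, E. Byrne and M. Greferath, ``Linear-programming decoding of nonbinary linear codes,'' arXiv:0804.4384.

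\bibitem{FKKR} G. D. Forney, R. Koetter, F. R. Kschischang and A. Reznik, ``On the effective weights of pseudocodewords for codes defined on graphs with cycles,'' in \emph{Codes, Systems, and Graphical Models}, Springer, 2001.

\bibitem{VK-bounds} P. O. Vontobel and R. Koetter, ``Lower bounds on the minimum pseudo-weight of linear codes,'' in \emph{Proc. IEEE ISIT}, 2004.

\bibitem{SF} V. Skachek and M. F. Flanagan, ``Lower bounds on the minimum pseudodistance for linear codes with $q$-ary PSK modulation over AWGN,'' arXiv:0803.3777.

\bibitem{ZSF} J. Zumbr\"agel, V. Skachek and M. F. Flanagan, ``On the pseudocodeword redundancy of binary linear codes,'' arXiv:1103.3641.

\bibitem{KS} C. A. Kelley and D. Sridhara, ``Eigenvalue bounds on the pseudocodeword weight of expander codes,'' arXiv:0708.2462.

\bibitem{FS} J. Feldman and C. Stein, ``LP decoding achieves capacity,'' in \emph{Proc. ACM-SIAM SODA}, 2005.

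\bibitem{Skachek} V. Skachek, ``Correcting a fraction of errors in nonbinary expander codes with linear programming,'' arXiv:0906.1565.

\bibitem{Thommesen} C. Thommesen, ``The existence of binary linear concatenated codes with Reed--Solomon outer codes which asymptotically meet the Gilbert--Varshamov bound,'' \emph{IEEE Trans. Inform. Theory}, vol.~29, 1983.

\bibitem{BZ-distance} A. Barg and G. Z\'emor, ``Distance properties of expander codes,'' arXiv:cs/0409010.

\bibitem{GI} V. Guruswami and P. Indyk, ``Efficiently decodable codes meeting Gilbert--Varshamov bound for low rates,'' in \emph{Proc. ACM-SIAM SODA}, 2004.

\bibitem{HRW} B. Hemenway, N. Ron-Zewi and M. Wootters, ``Local list recovery of high-rate tensor codes and applications,'' arXiv:1706.03383.

\bibitem{BlokhZyablov} E. L. Blokh and V. V. Zyablov, \emph{Linear Concatenated Codes} (in Russian), Nauka, 1982.

\bibitem{BZ-multi} A. Barg and G. Z\'emor, ``Multilevel expander codes,'' arXiv:cs/0502079.

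\bibitem{RS} R. M. Roth and V. Skachek, ``Improved nearly-MDS expander codes,'' arXiv:cs/0601090.

\bibitem{AEL} N. Alon, J. Edmonds and M. Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{GR} V. Guruswami and A. Rudra, ``Better binary list decodable codes via multilevel concatenation,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{DHKLT} I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon and A. Ta-Shma, ``List decoding with double samplers,'' in \emph{Proc. ACM-SIAM SODA}, 2019.

\bibitem{JST} F. G. Jeronimo, S. Srivastava and M. Tulsiani, ``List decoding of Tanner and expander amplified codes from distance certificates,'' arXiv:2311.02263.

\bibitem{KSR} C. A. Kelley, D. Sridhara and J. Rosenthal, ``Pseudocodeword weights for non-binary LDPC codes,'' arXiv:cs/0605118.

\bibitem{Piret} P. Piret, ``Bounds for codes over the unit circle,'' \emph{IEEE Trans. Inform. Theory}, vol.~32, 1986.

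\bibitem{KO} T. Kaufman and I. Oppenheim, ``Construction of new local spectral high dimensional expanders,'' in \emph{Proc. ACM STOC}, 2018.

\bibitem{HS} P. Harsha and R. Saptharishi, ``A note on the elementary HDX construction of Kaufman--Oppenheim,'' arXiv:1912.11225, December 2019 version.

\bibitem{ZP} V. V. Zyablov and M. S. Pinsker, ``List concatenated decoding,'' \emph{Problemy Peredachi Informatsii}, vol.~17, 1981.

\bibitem{Fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, 1980.

\end{thebibliography}

\end{document}
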